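\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Lag}{\mathrm{Lag}}
\newcommand{\Haus}{\mathcal{H}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}
\newcommand{\sca}[2]{\langle #1 | #2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Div}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Near-field reflectors in nearly linear time]{A polylogarithmic Newton algorithm for
generated Jacobian equations, and near-field reflectors in nearly linear time}
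\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gallou\"et, M\'erigot and Thibert proved that a damped Newton method converges for
semi-discrete generated Jacobian equations, at a rate whose dependence on the number $N$ of
target points is not quantified. We show that in the plane, under the strong
Ma--Trudinger--Wang condition, a corrected Newton method reaches accuracy $\eps$ in
$O(\log^5(N/\eps))$ steps, with no initial guess. This holds for every smooth positive source
density on a suitably convex domain and every pixel discretization of a bounded target density.
For log-concave sources a similar bound holds for arbitrary targets. As a consequence, the
near-field reflector problem with a planar target and a parallel or point source is solved in
time $N\log^{O(1)}(N/\eps)$.
\end{abstract}

\maketitle

\section{Introduction}
The subject of this paper is the cost of solving a \emph{generated Jacobian equation}, in the
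sense of Trudinger \cite{Tr}. The model case is the design of a mirror that casts a prescribed
image on a screen at finite distance \cite{KO,KW}. In the semi-discrete setting the data are a
density $\mu$ on a domain $X$, a measure $\nu=\sum_{i\le N}\nu_i\delta_{y_i}$ and a generating
function $G$. A vector of prices $\psi\in\R^N$ divides $X$ into the cells
\[
\Lag_i(\psi)=\{x\in X\mid \forall j,\ G(x,y_i,\psi_i)\ge G(x,y_j,\psi_j)\},
\]
and the equation to be solved is
\begin{equation}\label{GJE}\tag{GJE}
H(\psi)=\nu,\qquad\text{where } H_i(\psi)=\mu(\Lag_i(\psi)).
\end{equation}
In optics $X$ is two-dimensional and $N$ is the number of pixels of the image. What decides
whether an algorithm can be used is therefore the dependence of its cost on $N$.

\subsection*{Known algorithms.}
Methods that adjust one price at a time \cite{CKO,AG} come with bounds that are polynomial in
$N$ and in the inverse of the accuracy. When $G=-c(x,y)-v$, the equation is an optimal transport
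problem and amounts to minimizing a convex function. In this case the damped Newton method was
analysed by Kitagawa, M\'erigot and Thibert \cite{KMT}, and a high-accuracy algorithm that is
polynomial in $N$ is given in \cite{ARSY}. Near-field problems are in general not transport
problems; see \cite{Mi} for criteria.

Gallou\"et, M\'erigot and Thibert \cite{GMT} extended the damped Newton method to \eqref{GJE}.
They showed that the non-symmetric matrix $\D H(\psi)$ has a one-dimensional kernel spanned by a
positive vector, and deduced linear convergence. Their rate comes from a compactness argument in
$\R^N$ and gives no information as $N$ grows, although their experiments converge quickly. More
recently, Zhang and Zhang \cite{ZZ} obtained a rate that is uniform in the discretization for a
different iteration, started close to a smooth solution.

\subsection*{Main result.}
We work in the plane and assume the strong Ma--Trudinger--Wang condition. Let $h$ be the least
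distance between two target points. We give a Newton algorithm that finds $\psi$ with
$\|H(\psi)-\nu\|_1\le\eps$ in
\[
O\big(\log^5(1/(h\eps))\big)
\]
steps (Theorem~\ref{th:main}), in each of two situations. In the first, the source density is
smooth and positive and $\nu_i=O(h^2)$. This covers the pixel discretizations of any bounded
target density, which may be discontinuous and vanish on an arbitrary set, and here
$h\simeq N^{-1/2}$. In the second, the source is log-concave in suitable coordinates and $\nu$ is
arbitrary. For near-field reflectors a step can be carried out in nearly linear time. The mirror
is then computed in the time needed to read the image, up to logarithmic factors
(Theorem~\ref{th:optics}).

Our algorithm differs from that of \cite{GMT}, and our hypotheses are stronger, since no
curvature condition or restriction on the dimension is needed there. We do not know whether the
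bound holds without them.

\subsection*{Method.}
The usual analysis of Newton's method needs a modulus of continuity for $\D H$, and this
deteriorates with $N$. We use three other ingredients.
\begin{itemize}
\item An upper bound on the new mass of each cell, with constants independent of its shape
(Proposition~\ref{pr:upper}). Total mass is conserved, so upper bounds control the error in
$\ell^1$. The error terms can be much larger than the mass of a thin cell, and we cancel them by
a second-order correction of the Newton direction.
\item Estimates for $\D H$ that lose at most a logarithm (Proposition~\ref{pr:inverse}). In
particular, the entries of the positive kernel vector of \cite{GMT} are comparable, uniformly in
$N$. These estimates replace the invariance under addition of constants, which is specific to
optimal transport.
\item A continuation scheme in which cells may become empty, whereas the damping in
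\cite{KMT,GMT} is designed to prevent this. Empty cells are periodically restored with a tiny
mass, which then grows geometrically.
\end{itemize}

Section~\ref{sec:cells} sets out the hypotheses and the geometry of the cells.
Section~\ref{sec:num} contains the algorithm and its analysis, and Section~\ref{sec:optics}
treats near-field reflectors.

\section{Generating functions and Laguerre cells}\label{sec:cells}
We fix a bounded open set $\Omega\subset\R^2$, a compact set $X\subset\Omega$, a compact convex
set $\Y\subset\R^2$ and a compact interval $J$. The source $\mu$ is a probability measure on $X$
whose density $\rho$ extends to a positive $\mathcal C^2$ function near $\overline\Omega$. The
target is a probability measure $\nu=\sum_i\nu_i\delta_{y_i}$ with distinct \emph{sites}
$y_1,\dots,y_N\in\Y$.

\medskip\noindent\textbf{Notations.}
We write $\Haus^1$ for length, $|K|$ for area, $\sca{\cdot}{\cdot}$ for the scalar product,
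$d_{ij}=|y_i-y_j|$ and $h=\min(1,\min_{i\ne j}d_{ij})$. The positive constants $c,C,K_1,\dots$
may depend on $\rho$, on the objects in Definition~\ref{def:G}, and on the number $\Lambda$ when
it is present. They never depend on $N$, the sites, $\nu$, $\psi$ or $\eps$. For instance
$N\le Ch^{-2}$.

\subsection{Generating function}
The function $G(x,y,v)$ is smooth on an open set that contains
$\overline\Omega\times\Y\times J$ and whose sections in $v$ are intervals.

\begin{definition}[Standing assumptions]\label{def:G}
We require the following for $x\in\overline\Omega$, $y,y'\in\Y$ and $v\in J$.
\begin{itemize}
\item \emph{Monotonicity condition:} $\partial_vG<0$ everywhere.
\item \emph{Twist condition:} there is $F=F(x,y,y',v)$ with $G(x,y',F)=G(x,y,v)$, and
\begin{equation}\label{Twist}\tag{Twist}
\nabla_xG(x,y',F)\ne\nabla_xG(x,y,v)\quad\text{if }y'\ne y .
\end{equation}
Moreover $Q_{y,v}=-(\nabla_yG/\partial_vG)(\cdot,y,v)$ is a diffeomorphism from a neighborhood
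of $\overline\Omega$ onto its image. We call $q=Q_{y,v}(x)$ the \emph{chart} of $(y,v)$, and we
write $f(q,v)$ for $F$ in this chart, $y$ and $y'$ being understood.
\item \emph{Curvature condition:}
\begin{equation}\label{A3}\tag{A3}
\D^2_qf(\xi,\xi)\ge c\,|y-y'|^2|\xi|^2\quad\text{whenever }\sca{\nabla_qf}{\xi}=0 .
\end{equation}
\item \emph{Domain condition:} $X$ has non-empty interior, $X=\{x\in\overline\Omega\mid
\beta(x)\le0\}$ for a smooth function $\beta$, and
\begin{equation}\label{Dom}\tag{Dom}
Q_{y,v}(X)\text{ is convex},\qquad \D_q^2\hat\beta>0,\quad\text{where }
\hat\beta(\cdot,v)=\beta\circ Q_{y,v}^{-1}.
\end{equation}
\item \emph{Range condition:} a number $\alpha$ is given such that $[\alpha-2D,\alpha+2D]$ lies
in the interior of $J$, where $D=\max|F(x,y,y',v)-F(x,y,y'',v)|$ over all
$x,y,y',y'',v$ as above.
\end{itemize}
\end{definition}

\begin{remark}
Dividing \eqref{A3} by $|y-y'|^2$ and letting $y'\to y$ gives the strong condition of Ma,
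Trudinger and Wang in its dual form \cite{MTW,Tr}. We use it in a two-point form, in the spirit
of Loeper \cite{Lo}; its role in making cells convex is known from \cite{Lo,KMT}. The number
$\alpha$ will be the mean price of the solution.
\end{remark}

\begin{lemma}\label{le:chart}
Let $d=|y-y'|$. There is a constant $M$ such that
\begin{gather}
cd\le|\nabla_qf|\le Cd,\qquad |f-v|\le Cd,\qquad
|\partial_vf-1|+|\D^2_{(q,v)}f|\le Cd^2,\label{eq:size}\\
cd\le|\nabla_xG(x,y,v)-\nabla_xG(x,y',F)|\le Cd,\label{eq:twist}\\
\D_q^2f(\xi,\xi)+M\sca{\nabla_qf}{\xi}^2\ge cd^2|\xi|^2\quad\text{for all }\xi .\label{eq:conv}
\end{gather}
Let moreover $v,v+a\in J$, $|a|\le c$, $|b|\le1$, $q\in Q_{y,v}(X)$ and $q+V\in Q_{y,v+a}(X)$.
If $f(q+V,v+a)\le f(q,v)+b$, then at $(q,v)$
\begin{equation}\label{eq:facet}
\sca{\nabla_qf}{V}\le b-a\,\partial_vf+C\big((b-a)^2+d^2a^2\big)-cd^2|V|^2 .
\end{equation}
If $\hat\beta(q,v)=0$, then
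\begin{equation}\label{eq:bdry}
\sca{\nabla_q\hat\beta}{V}\le-a\,\partial_v\hat\beta+Ca^2-c|V|^2 .
\end{equation}
\end{lemma}

\begin{proof}
At $y'=y$ we have $f=v$ and $\nabla_{y'}f=q$. Hence $f-v-\sca{q}{y'-y}$ and its derivatives in
$(q,v)$ are $O(d^2)$. Also
\begin{equation}\label{eq:gradF}
\nabla_xF=\frac{\nabla_xG(x,y,v)-\nabla_xG(x,y',F)}{\partial_vG(x,y',F)},\qquad
\partial_vF=\frac{\partial_vG(x,y,v)}{\partial_vG(x,y',F)} .
\end{equation}
This proves \eqref{eq:size} and \eqref{eq:twist}, the lower bounds for $d\ge c$ coming from
\eqref{Twist} and compactness. To get \eqref{eq:conv}, split $\xi$ into components orthogonal
and parallel to $\nabla_qf$, and use \eqref{A3}, \eqref{eq:size} and Young's inequality.

The set $Q_{y,v}(X)$ is convex and depends on $v$ in a Lipschitz way, and $X$ is at positive
distance from $\partial\Omega$. So for $|a|\le c$ the segment from $(q,v)$ to $(q+V,v+a)$ stays
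where these estimates hold. Taylor's formula and \eqref{Dom} give \eqref{eq:bdry}. Next put
$g(t)=f(q+tV,v+ta)-f(q,v)-ta$. By \eqref{eq:size} and \eqref{eq:conv},
\[
g''+2M(g')^2\ge cd^2|V|^2-Cd^2a^2 .
\]
Since $g$ is bounded, the second derivative of $(e^{2Mg}-1)/(2M)$ has a lower bound of the same
form. This function vanishes at $0$ with derivative $\sca{\nabla_qf}{V}+a(\partial_vf-1)$, and
its value at $1$ is at most $(b-a)+C(b-a)^2$. This is \eqref{eq:facet}.
\end{proof}

\subsection{Laguerre cells}
We allow $\psi\in(J\cup\{+\infty\})^N$, with at least one finite entry. A site with
$\psi_i=+\infty$ is \emph{switched off}: it is ignored in the definition of the cells and
$H_i=0$. The other sites are \emph{active}, and for them we write $G_i=G(\cdot,y_i,\psi_i)$. We
call $\psi$ \emph{admissible} if $H_i(\psi)>0$ for every active site.

Let $f_{ij}$ be the function $f$ of the pair $(y_i,y_j)$. In the chart of $(y_i,\psi_i)$, the
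cell $\Lag_i$ becomes
\[
\mathcal K_i=\{q\in Q_{y_i,\psi_i}(X)\mid f_{ij}(q,\psi_i)\le\psi_j\text{ for all }j\ne i\}.
\]
By \eqref{eq:conv} the functions $e^{Mf_{ij}}$ are strictly convex in $q$. So $\mathcal K_i$ is
convex, and it is empty or a single point if its area is zero.

If $\psi$ and $\psi'$ have the same active sites, a point that passes from cell $i$ to cell $j$
satisfies $|f_{ij}(q,\psi_i)-\psi_j|\le C\|\psi-\psi'\|_\infty$. The level curves of $f_{ij}$
are convex and so have bounded length. The co-area formula, summed over the pairs $(i,j)$, gives
\begin{equation}\label{eq:lip}
\|H(\psi)-H(\psi')\|_1\le Ch^{-5}\|\psi-\psi'\|_\infty .
\end{equation}

Now let $\psi$ be admissible. The cells have disjoint interiors. Each cell, as well as $X$, has
density $1/2$ at $\Haus^1$-almost every point of its boundary. Therefore almost every point of
$\partial\Lag_i$ lies on exactly one of the sets $\partial X$ and
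$\Lag_{ij}=\Lag_i\cap\Lag_j$, $j\ne i$. No genericity assumption is needed. Put
\[
\ell_{ij}=\Haus^1(\Lag_{ij}),\qquad
m_i=H_i+\Haus^1(\Lag_i\cap\partial X)+\sum_{j\ne i}d_{ij}\ell_{ij}.
\]
Sites $i,j$ are \emph{adjacent} if $\ell_{ij}>0$. For a set $S$ of active sites let
$\Lag_S=\bigcup_{i\in S}\Lag_i$ and $P(S)=\sum_{i\in S,\,j\notin S}\ell_{ij}$.

\begin{lemma}\label{le:perimeter}
If $\psi$ is admissible then $\sum_im_i\le C$. If $\mu(\Lag_S)\le1/2$ then
\[
\mu(\Lag_S)^{1/2}+\sum_{i\in S}m_i\le CP(S),
\]
and if in addition $S$ is connected for adjacency then $\diam\Lag_S\le CP(S)$.
\end{lemma}

\begin{proof}
Apply the divergence theorem to $\nabla G_i$ on $\Lag_i$ and sum over $i\in S$. An interface
between two cells of $S$ contributes $-\int_{\Lag_{ij}}|\nabla G_i-\nabla G_j|$. With
\eqref{eq:twist} we obtain
\[
\sum_{i\in S}m_i\le C\big(|\Lag_S|+P(S)+\Haus^1(\Lag_S\cap\partial X)\big).
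\]
Taking for $S$ all active sites gives the first claim. The divergence theorem for $\nabla\beta$
gives $\Haus^1(\Lag_S\cap\partial X)\le C(|\Lag_S|+P(S))$. If $\mu(\Lag_S)\le1/2$, the relative
isoperimetric inequality in $X$ gives $|\Lag_S|^{1/2}\le CP(S)$, and the second claim follows.
Finally, the diameter of a connected compact planar set is at most the length of its boundary.
\end{proof}

\subsection{$G$-transform and normalization}
We normalize solutions through the mean price $A(\psi)=\sum_{i\text{ active}}H_i(\psi)\psi_i$.
For admissible $\psi$ and any site $j$, let
\begin{equation}\label{eq:transform}
\bar\psi_j=\max_{x\in X}\ \min_{i\text{ active}}F(x,y_i,y_j,\psi_i).
\end{equation}
This is the price at which $G(\cdot,y_j,\bar\psi_j)$ touches $\max_iG_i$ from below on $X$, so
$\bar\psi_j=\psi_j$ for active $j$. Any two of the $\bar\psi_j$ differ by at most $D$, hence
all are within $D$ of $A(\psi)$.

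Fix $c_J>0$ with $[\alpha-2D-3c_J,\alpha+2D+3c_J]\subset J$. We call $\psi$ \emph{centered} if it
is admissible and $|A(\psi)-\alpha|\le D+c_J$. In that case every $\bar\psi_j$ lies in $J$, at
distance at least $2c_J$ from its endpoints. The small perturbations made below therefore keep
the prices in $J$.

\section{Fast resolution of the generated Jacobian equation}\label{sec:num}
For admissible $\psi$ we consider the matrix $L$, indexed by the active sites, with entries
\begin{equation}\label{eq:L}
L_{ij}=\int_{\Lag_{ij}}\frac{\rho\,|\partial_vG(x,y_j,\psi_j)|}{|\nabla G_i-\nabla G_j|}\,
d\Haus^1\quad(j\ne i),\qquad L_{ii}=-\sum_{j\ne i}L_{ji}.
\end{equation}
This is the expression of $\D H(\psi)$ found in \cite{GMT}; only the formula is used here. By
\eqref{eq:twist}, $L_{ij}$ is comparable to $\ell_{ij}/d_{ij}$. We set
\[
\Gamma_i(a)=\sum_{j\ne i}L_{ij}(a_j-a_i)^2,\qquad
\chi(r)=\Big(\sum_{i\text{ active}}\frac{r_i^2}{H_i}\Big)^{1/2},
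\]
and note that $\|r\|_1\le\chi(r)$ for $r$ supported on the active sites. Let $\varrho(q,v)$ be
the density of $\rho\,dx$ in the chart of $(y,v)$. The source is called \emph{log-concave} if in
every chart
\begin{equation}\label{LC}\tag{LC}
\D^2_q\log\varrho<0\quad\text{on }Q_{y,v}(\overline\Omega).
\end{equation}

\subsection{One-sided expansion of $H$}
We first express $L$ in the charts. Given a vector $a$, define a function $U$ on
$\partial\mathcal K_i$ by
\[
U=\frac{a_j-a_i\,\partial_vf_{ij}}{|\nabla_qf_{ij}|}\ \text{ on the image of }\Lag_{ij},\qquad
U=-\frac{a_i\,\partial_v\hat\beta}{|\nabla_q\hat\beta|}\ \text{ on the image of }\partial X .
\]

\begin{lemma}\label{le:L}
We have $(La)_i=\int_{\partial\mathcal K_i}\varrho\,U+a_i\int_{\mathcal K_i}\partial_v\varrho$.
Consequently
\begin{equation}\label{eq:gamma}
(La)_i=\sum_{j\ne i}L_{ij}(a_j-a_i)+\gamma_ia_i\qquad\text{with }|\gamma_i|\le Cm_i .
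\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:gradF}, $(La)_i=\sum_j\int_{\Lag_{ij}}\rho\,(a_j-a_i\partial_vF)/|\nabla_xF|$,
where $F=F(x,y_i,y_j,\psi_i)$. Let $W=\partial_vQ_{y_i,v}^{-1}$, seen as a vector field on $X$.
Then $\partial_vf_{ij}=\partial_vF+\sca{\nabla_xF}{W}$ and
$\partial_v\hat\beta=\sca{\nabla\beta}{W}$. By the co-area formula, the chart sends
$\rho\,d\Haus^1/|\nabla_xF|$ to $\varrho\,d\Haus^1/|\nabla_qf_{ij}|$, and likewise for $\beta$.
With $n$ the outer normal, it follows that
\[
\int_{\partial\mathcal K_i}\varrho\,U=(La)_i-a_i\int_{\partial\Lag_i}\rho\,\sca Wn .
\]
The last integral is the derivative in $v$ of the integral of $\rho$ over
$Q^{-1}_{y_i,v}(\mathcal K_i)$, with $\mathcal K_i$ fixed. It thus equals
$\int_{\mathcal K_i}\partial_v\varrho$. For \eqref{eq:gamma} we have $\gamma=L\1$, and we use
the formula with $a=\1$ together with \eqref{eq:size}.
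\end{proof}

The next estimate says that $\log H_i$ is almost concave. Its proof starts from the transport
proof of Minkowski's inequality, and retains the deficit term as in \cite{FMP}.

\begin{proposition}\label{pr:upper}
Let $\psi$ be centered. Assume either \eqref{LC}, or that $H_i(\psi)\le\Lambda h^2$ for all $i$
and $h\le h_0$, where $h_0>0$ is a constant depending on $\Lambda$. If $\|a\|_\infty\le c$,
then for every active $i$
\begin{equation}\label{eq:upper}
H_i(\psi)\log\frac{H_i(\psi+a)}{H_i(\psi)}\le(La)_i+C_1\big(\Gamma_i(a)+m_ia_i^2\big).
\end{equation}
\end{proposition}

\begin{proof}
Write $H_i=H_i(\psi)$ and $H_i^+=H_i(\psi+a)$; we may assume $H_i^+>0$. Let $K=\mathcal K_i$,
and let $K^+$ be the new cell in the chart of $(y_i,\psi_i+a_i)$. Denote the corresponding
densities by $\varrho$ and $\varrho^+$.

\smallskip\noindent\textbf{Step 1. Transport of the old cell onto the new one.}
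Let $q\mapsto q+V(q)$ be the Brenier map from $\varrho/H_i$ on $K$ to $\varrho^+/H_i^+$ on
$K^+$. For positive H\"older densities on compact convex sets, this map is $\mathcal C^1$ in the
interior and continuous up to the boundary \cite{C1,C2}. The matrix $\mathrm{Id}+\D V$ is
symmetric positive definite. Put $\Delta=\Div V-\log\det(\mathrm{Id}+\D V)$. The inequality
$t-1-\log t\ge(t-1)^2/(2+2|t-1|)$, applied to the eigenvalues, gives for the operator norm
\begin{equation}\label{eq:deficit}
\|\D V\|^2\le2(1+\|\D V\|)\,\Delta .
\end{equation}
The Jacobian equation and Taylor's formula in $(q,v)$ give
\[
\log\frac{H_i^+}{H_i}\le\Div V-\Delta+\sca{\nabla_q\log\varrho}{V}
+a_i\,\partial_v\log\varrho+Ca_i^2+\Theta|V|^2,
\]
where $\Theta=C$ in general and $\Theta=0$ under \eqref{LC}. We multiply by $\varrho$ and
integrate over $K$. The divergence theorem is justified by exhausting $K$ with homothetic
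copies, since $\Div V\ge-2$; this also shows $\D V\in L^1(K)$.

On the part of $\partial K$ coming from $\Lag_{ij}$ put $d=d_{ij}$ and
$e=(a_j-a_i)^2/d+d\,a_i^2$. On the part coming from $\partial X$ put $d=1$ and $e=a_i^2$. Then
\[
d\ge h,\qquad d\,U^2\le Ce,\qquad\int_{\partial K}e\le C\big(\Gamma_i(a)+m_ia_i^2\big).
\]
Since $q+V(q)\in K^+$, we can use \eqref{eq:facet} with $b=a_j$, and \eqref{eq:bdry}. They show
that
\begin{equation}\label{eq:slack}
\sigma:=U+Ce-\sca Vn\ \ge\ c\,d\,|V|^2\quad\text{almost everywhere on }\partial K .
\end{equation}
By Lemma~\ref{le:L} we arrive at
\[
H_i\log\frac{H_i^+}{H_i}\le(La)_i+C\big(\Gamma_i(a)+m_ia_i^2\big)
+\Theta\int_K\varrho|V|^2-c\,\mathcal G,\qquad
\mathcal G:=\int_K\Delta+\int_{\partial K}\sigma .
\]
Under \eqref{LC} the proof is complete. In the other case we must absorb $\int_K|V|^2$. Let
$w$ be the minimal width of $K$, and let $c_0$ be a small constant.

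\smallskip\noindent\textbf{Step 2. Thin cells, $w\le c_0h$.}
Slice $K$ into parallel chords of length at most $w$. Fix a chord with an endpoint $p$, and let
$I$ be the integral of $\|\D V\|$ along it. By \eqref{eq:deficit} and Cauchy--Schwarz, the
integral of $\Delta$ along the chord is at least $I^2/(2w+2I)$. As $|V-V(p)|\le\min(I,C)$ on the
chord, $|V-V(p)|^2$ is at most $C$ times this integral. Integrating over the chords and using
\eqref{eq:slack},
\[
\int_K|V|^2\le Cw\Big(\int_K\Delta+\int_{\partial K}|V|^2\Big)\le Cc_0\,\mathcal G .
\]
This is absorbed if $c_0$ is small enough, and we now fix $c_0$.

\smallskip\noindent\textbf{Step 3. Round cells, $w>c_0h$.}
Since $w\diam K\le2|K|\le Ch^2$, the set $K$ has diameter at most $Ch$, and it contains a disc
of radius $ch$. Let $I=\int_K\|\D V\|$. From $\|\D V\|\le\Div V+3$ and the divergence theorem
we get $I\le Ch$, and then \eqref{eq:deficit} gives $I^2\le Ch\int_K\Delta$. Let $\bar V$ be the
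mean of $V$ on $K$. The planar Sobolev--Poincar\'e inequality gives
$\int_K|V-\bar V|^2\le CI^2$. For $q_0\in K$ we also have
\[
|K|\,\bar V=\int_{\partial K}(q-q_0)\sca Vn-\int_K(q-q_0)\Div V,
\]
so that $|K|\,|\bar V|^2\le Ch\int_{\partial K}\sca Vn^2+CI^2$. Because $V$ is bounded, the
definition of $\sigma$ implies $\sca Vn^2\le U^2+C(e+\sigma)$. Using $hU^2\le Ce$ we conclude
that
\[
\int_K|V|^2\le C\int_{\partial K}e+Ch\,\mathcal G .
\]
The first term is allowed in \eqref{eq:upper}, and the second is absorbed for $h\le h_0$.
\end{proof}

\subsection{Kernel and inverse of $\D H$}
By Lemma~\ref{le:perimeter} the adjacency graph is connected. The Perron--Frobenius theorem then
shows, as in \cite{GMT}, that the image of $L$ is $\1^\perp$ and that its kernel is spanned by a
positive vector $w$. We normalize it by $\sca Hw=1$.

\begin{proposition}\label{pr:inverse}
Let $\psi$ be admissible, and let $\lambda\ge1$ satisfy $\lambda\ge\log(2/H_i)$ for all active
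$i$. Then $c\le w_i\le C$ for all active $i$. Moreover, if $\kappa\ge0$ and
$|(L\delta)_i|\le|r_i|+\kappa m_i$ for all active $i$, then
\[
\|\delta\|_\infty\le C|\sca H\delta|+C\lambda\big(\chi(r)+\kappa\big).
\]
\end{proposition}

The proof is a discrete form of the level set method of \cite{Ta}. The lack of symmetry adds a
term to the flux through a level set. We rescale the unknowns so that this term vanishes at one
point, and follow only the component containing that point.

\begin{proof}
Let $B=\chi(r)+\kappa$. Fix an active site $k$ and a point $x_0\in\Lag_k$, and set
\[
z_i=|\partial_vG(x_0,y_i,\psi_i)|\,\delta_i,\qquad
g_i(x)=\frac{\partial_vG(x,y_i,\psi_i)}{\partial_vG(x_0,y_i,\psi_i)} .
\]
The quotient defining $g_i$ equals $1$ at $x=x_0$, whatever $(y_i,\psi_i)$ is. Adjacent sites
satisfy $|\psi_i-\psi_j|\le Cd_{ij}$ by \eqref{eq:size}, hence
$|g_i(x)-g_j(x)|\le C|x-x_0|\,d_{ij}$.

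\smallskip\noindent\textbf{Step 1. An inequality on each level.}
Let $s<z_k$ be such that the cells with $z_i>s$ have total mass at most $1/2$. Let $S_s$ be the
connected component of $k$ in $\{i\mid z_i>s\}$, and let $P=P(S_s)>0$. Write $\sum'$ for sums
over adjacent pairs $i\in S_s$, $j\notin S_s$; such pairs satisfy $z_j\le s<z_i$. By
\eqref{eq:L} and Lemma~\ref{le:perimeter},
\[
{\sum}'\int_{\Lag_{ij}}\rho\,\frac{g_iz_i-g_jz_j}{|\nabla G_i-\nabla G_j|}
=-\sum_{i\in S_s}(L\delta)_i\le\chi(r)\,\mu(\Lag_{S_s})^{1/2}+\kappa\sum_{i\in S_s}m_i\le CBP .
\]
On these interfaces $|x-x_0|\le\diam\Lag_{S_s}\le CP$, and therefore
\[
g_iz_i-g_jz_j=g_i(z_i-s)+g_j(s-z_j)+s(g_i-g_j)\ge c(z_i-z_j)-C|s|P\,d_{ij}.
\]
We deduce $\sum'\ell_{ij}(z_i-z_j)/d_{ij}\le C(|s|P^2+BP)$. Define
\[
\varphi(s)={\sum}'\frac{\ell_{ij}d_{ij}}{z_i-z_j},\qquad\Phi(s)=\int_s^{z_k}\varphi(t)\,dt .
\]
Cauchy--Schwarz gives $P^2\le C\varphi(s)(|s|P^2+BP)$. For $t\ge s$, a pair $(i,j)$ contributes
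to $\varphi(t)$ only if $i\in S_s$ and $z_j\le t<z_i$. Thus
$\Phi(s)\le\sum_{i\in S_s}m_i\le C\min(1,P)$. Since also $\sqrt{H_k}\le CP$, we get
\begin{equation}\label{eq:level}
1\le C\varphi(s)\Big(|s|+\frac{B}{\Phi(s)+\sqrt{H_k}}\Big),\qquad\Phi(s)\le C .
\end{equation}

\smallskip\noindent\textbf{Step 2. Integration.}
Suppose that $t_*\ge0$ is a median of $\delta$ for the weights $H_i$. Step~1 then applies to
all $s\in[s_0,z_k)$, where $s_0=Ct_*$. Integrating \eqref{eq:level}, and using
$\Phi'=-\varphi$,
\[
s\le s_0+CB\lambda+C\int_{s_0}^s\varphi(t)\,t\,dt .
\]
As $\int\varphi\le C$, Gronwall's lemma gives $z_k\le C(s_0+B\lambda)$. The site $k$ was
arbitrary, so
\begin{equation}\label{eq:median}
\max_k\delta_k\le C(t_*+B\lambda).
\end{equation}

\smallskip\noindent\textbf{Step 3. Conclusion.}
Take first $\delta=w$ and $B=0$. A median $t_*$ of $w$ is at most $2$, and \eqref{eq:median}
gives $1\le\max w\le Ct_*$. Next take $\delta=-w$. Step~1 applies to $s\in[-ct_*,z_k)$, where
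$z_k<0$, and \eqref{eq:level} reads $1/|s|\le C\varphi(s)$. Integration gives $|z_k|\ge ct_*$,
so $w_k\ge c$.

For general $\delta$, choose $t$ such that $0$ is a median of $\delta-tw$. By
\eqref{eq:median}, applied to $\pm(\delta-tw)$, we have $\|\delta-tw\|_\infty\le CB\lambda$.
Pairing with $H$ gives $|t|\le|\sca H\delta|+CB\lambda$, and the result follows.
\end{proof}

\subsection{Corrected Newton step}
Suppose that we want to change the masses by $r$ and the mean price by $s$, where $r$ is
supported on the active sites and $\sum_ir_i=0$. We solve the two systems
\begin{equation}\label{eq:systems}
\begin{cases}L\delta=r\\ \sca H\delta+\sca r\psi=s\end{cases}\qquad\qquad
\begin{cases}L\zeta=(\sum_jm_j)H-m\\ \sca H\zeta=0\end{cases}
\end{equation}
on the active sites. Each has a unique solution, and $\delta$ is the usual Newton direction.
We then define $\psi^+=\textsc{Newton}(\psi,r,s)$ by
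\[
b=\delta+K_2\|\delta\|_\infty^2\,\zeta,\qquad\psi_i^+=\psi_i+b_i-K_1b_i^2 .
\]
The two corrections cancel the two error terms of \eqref{eq:upper}.

\begin{proposition}[Newton's step]\label{pr:step}
There are constants $K_1,K_2$ with the following property. Let $\psi$ and $\lambda$ be as in
Propositions~\ref{pr:upper} and~\ref{pr:inverse}. Assume $|r_i|\le H_i$ for all $i$, and
$\lambda^2\omega\le c$, where $\omega=\chi(r)+|s|$. Then
\begin{gather}
H_i(\psi^+)\le H_i+r_i+C\big(r_i^2/H_i+\lambda^2\omega^2H_i\big)
\quad\text{for active }i,\label{eq:pointwise}\\
\|H(\psi^+)-H(\psi)-r\|_1+|A(\psi^+)-A(\psi)-s|\le C\lambda^2\omega^2 .\label{eq:l1}
\end{gather}
\end{proposition}

\begin{proof}
Proposition~\ref{pr:inverse} gives $\|\delta\|_\infty\le C\lambda\omega$. It also gives
$\|\zeta\|_\infty\le C\lambda$, because $|L\zeta|\le Cm$. Once $K_1$ and $K_2$ are fixed, the
smallness of $\lambda^2\omega$ therefore ensures that $\|b\|_\infty\le2\|\delta\|_\infty$, that
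$K_1\|b\|_\infty\le1/4$, and that Proposition~\ref{pr:upper} applies to $a=b-K_1b^2$. Then
$\Gamma_i(a)\le\frac94\Gamma_i(b)$ and $|a_i|\le\frac54|b_i|$. From \eqref{eq:gamma},
\[
(L(b^2))_i=2b_i(Lb)_i+\Gamma_i(b)-\gamma_ib_i^2 .
\]
With $K_1=3C_1$ and $\kappa=K_2\|\delta\|_\infty^2$, the right-hand side of \eqref{eq:upper} is
thus at most
\[
(1-2K_1b_i)\Big(r_i-\kappa m_i+\kappa H_i\sum_jm_j\Big)+C_2m_i\|\delta\|_\infty^2,
\]
where $C_2$ does not depend on $K_2$. We take $K_2=2C_2$, so that the terms in $m_i$ have a
non-positive sum. What is left is at most $r_i+C(r_i^2/H_i+\|\delta\|_\infty^2H_i)$. Dividing by
$H_i$ and exponentiating gives \eqref{eq:pointwise}.

The vector $H(\psi^+)-H-r$ has sum zero, so its $\ell^1$ norm is twice the sum of its positive
entries. This gives the first half of \eqref{eq:l1}. The second half follows from
\[
A(\psi^+)-A(\psi)=\sca Ha+\sca{H(\psi^+)-H}{\psi+a},\qquad
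\sca Ha=\sca H\delta+O(\|\delta\|_\infty^2),
\]
together with \eqref{eq:systems} and $\|r\|_1\le\omega$.
\end{proof}

\subsection{Restoration of empty cells}
A Newton step may empty some cells. The following procedure, with a small parameter $\vs$, brings
all of them back at once. Switch off the sites with $H_i<\sqrt\vs$. For each site $j$ that is now
off, compute $\bar\psi_j$ and a maximizer $x_j$ in \eqref{eq:transform}, and set
\[
\psi'_j=\bar\psi_j+\frac{\vs\,E(x_j,p_j)}{|\partial_vG(x_j,y_j,\bar\psi_j)|},\qquad
p_j=\nabla_xG(x_j,y_j,\bar\psi_j),
\]
where $E(x,p)=\frac12|p-K_3\nabla\beta(x)|^2-K_4$. The other prices are unchanged. We write
$\psi'=\textsc{Restore}(\psi)$. The formula imitates a short step of a Hamilton--Jacobi flow with
the strictly convex Hamiltonian $E$.

\begin{lemma}\label{le:restore}
For suitable constants $K_3,K_4$, if $\psi$ is centered and $\vs\le ch^{20}$, then
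$H_i(\psi')\ge\vs^3$ for every site $i$, and
\[
\|H(\psi')-H(\psi)\|_1+|A(\psi')-A(\psi)|\le Ch^{-2}\sqrt\vs .
\]
\end{lemma}

\begin{proof}
Switching off changes $H$ in $\ell^1$, and hence $A$, by at most $CN\sqrt\vs$. Let
$u=\max_iG_i$ over the remaining active sites. For a site $k$ that is off, write
$G_k=G(\cdot,y_k,\bar\psi_k)$. In the chart of $(y_k,\bar\psi_k)$, the function
$\max_{i\text{ active}}e^{M(f_{ki}-\psi_i)}-1$ is comparable to $u-G_k\ge0$. It vanishes at the
image of $x_k$, and it is $ch^2$-strongly convex by \eqref{eq:conv}. Hence
\begin{equation}\label{eq:growth}
u(x)-G_k(x)\ge ch^2|x-x_k|^2\quad\text{on }X .
\end{equation}
In particular, activating these sites at the prices $\bar\psi_k$ changes no mass. By
\eqref{eq:lip}, passing to $\psi'$ changes $H$ by at most $Ch^{-5}\vs\le\sqrt\vs/2$. It remains
only to bound $H_j(\psi')$ from below for a site $j$ that was off.

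Let $\xi=p_j-K_3\nabla\beta(x_j)$ and $x'=x_j+\vs\xi$. Since $\nabla\beta\ne0$ near
$\partial X$, we can fix $K_3$ so that $\beta(x')\le-\vs$. Put
\[
T(p)=\sca p\xi-E(x_j,p)=T(p_j)-\tfrac12|p-p_j|^2 .
\]
Then $G(x',y_j,\psi_j')=u(x_j)+\vs T(p_j)+O(\vs^2)$. Every active site satisfies
$G_i(x')\le u(x_j)+C_3\vs$, with $C_3$ independent of $K_4$. We fix $K_4$ so that
$T(p_j)\ge C_3+2$.

Let $k\ne j$ be another site that was off. Either $G(x',y_k,\psi'_k)\le u(x_j)$, or
$u(x_j)-G_k(x_j)\le C\vs$. In the second case $|x_j-x_k|\le C\sqrt\vs/h$ by \eqref{eq:growth},
and $p=\nabla G_k(x_j)$ satisfies $|p-p_j|\ge ch$ by \eqref{eq:twist}. Replacing $(x_k,p_k)$ by
$(x_j,p)$ in the definition of $\psi_k'$, we find
\[
G(x',y_k,\psi_k')\le u(x_j)+\vs T(p)+C\vs^{3/2}/h\le u(x_j)+\vs T(p_j)-c\vs h^2 .
\]
So at $x'$ the site $j$ exceeds all the others by $c\vs h^2$. Its cell contains a disc of radius
$c\vs h^2$, and $H_j(\psi')\ge c\vs^2h^4\ge\vs^3$.
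\end{proof}

\subsection{Newton algorithm}
Given $\eps\in(0,1/2]$, the algorithm uses the parameters
\[
\vs=c_1(h\eps)^{20},\qquad\lambda=\log(2/\vs^4),\qquad\eta=c_2\lambda^{-3},
\]
with small constants $c_1,c_2$. We call one pass through the outer loop a \emph{phase}. A phase
follows part of the segment from the current masses $p$ to $\nu$, with geometrically increasing
steps. A cell that has fallen behind is not asked to catch up during the phase.

\begin{algorithm}
\caption{Corrected Newton algorithm for \eqref{GJE}}\label{alg}
\begin{algorithmic}[1]
\Require an admissible $\psi$ with $|A(\psi)-\alpha|\le D+c_J/2$
\Loop
\State $\psi\gets\textsc{Restore}(\psi)$;\quad $p\gets H(\psi)$;\quad
$s_0\gets\alpha-A(\psi)$;\quad $\theta\gets0$
\If{$e:=\|\nu-p\|_1+|s_0|\le\eps$} \Return $\psi$\EndIf
\While{$\theta\le2/5$}
\State $\tau\gets\eta(\theta+\vs^3)$;\quad $p^\theta\gets(1-\theta)p+\theta\nu$
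\State $\hat r_i\gets\tau(\nu_i-p_i)\min\big(1,H_i(\psi)/p_i^\theta\big)$;\quad
$r\gets\hat r-(\sum_j\hat r_j)H(\psi)$
\State $\psi\gets\textsc{Newton}(\psi,r,\tau s_0)$
\State switch off the sites with $H_i(\psi)<\vs^4$;\quad $\theta\gets\theta+\tau$
\EndWhile
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Polylogarithmic convergence]\label{th:main}
Assume the conditions of Definition~\ref{def:G}, and one of the following:
\begin{itemize}
\item[(a)] the source satisfies \eqref{LC};
\item[(b)] $\nu_i\le\Lambda h^2$ for all $i$, and $N\ge N_0$, where $N_0$ is a constant
depending on $\Lambda$.
\end{itemize}
Then Algorithm~\ref{alg}, initialized as in Step~4 below, returns $\psi\in J^N$ such that
\[
\|H(\psi)-\nu\|_1+|A(\psi)-\alpha|\le\eps .
\]
Including the initialization, it makes $O(\log^5(1/(h\eps)))$ calls to \textsc{Newton} and
$O(\log(1/(h\eps)))$ calls to \textsc{Restore}. In case \textup{(b)},
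$\log(1/(h\eps))=O(\log(N/\eps))$.
\end{theorem}

\begin{proof}
We fix $c_2$ small, and then $c_1$ so small that
\begin{equation}\label{eq:param}
Ch^{-2}\sqrt\vs\le c_2\,\eps h^2,\qquad CN\vs\le\eta^2\eps .
\end{equation}
In case (b) we have $(\Lambda N)^{-1/2}\le h\le CN^{-1/2}$. We take $\Lambda\ge1$, and assume
until Step~4 that the input satisfies $H_i\le\Lambda h^2$. We show by induction over the steps
that $\psi$ stays centered and that, in case (b), $H_i(\psi)\le3\Lambda h^2$. These properties
give $e\le C$, and for $N_0$ large they give the hypotheses of Proposition~\ref{pr:upper}.

\smallskip\noindent\textbf{Step 1. The error of one step.}
Put $t=\theta+\vs^3\le1/2$, so that $\tau=\eta t$ and each step multiplies $t$ by $1+\eta$. A
phase therefore has at most $C\lambda/\eta$ steps. Let $g=\tau(\nu-p)=p^{\theta+\tau}-p^\theta$.
If $\nu_i\ge p_i$, then $p_i^\theta\ge t(\nu_i-p_i)$ because $p_i\ge\vs^3$. Otherwise
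$p_i^\theta\ge p_i/2\ge t(p_i-\nu_i)$. In both cases $|g_i|\le\eta p_i^\theta$. It follows that
$|\hat r_i|\le\eta H_i$ and $|r_i|\le2\eta H_i$, and that
\[
\chi(r)^2\le\chi(\hat r)^2\le\eta\|g\|_1\le\eta^2te .
\]
Thus $\omega^2\le C\eta^2te$, and Proposition~\ref{pr:step} applies. Switching off changes $H$
and $A$ by at most $CN\vs^4$, which is at most $\eta^2te$ by \eqref{eq:param}. Altogether, one
step changes $(H,A)$ by $(r,\tau s_0)$, up to an error of at most $C\lambda^2\eta^2te$ in
$\ell^1$.

\smallskip\noindent\textbf{Step 2. The error of one phase.}
Let $\mathcal D_i=(p_i^\theta-H_i)_+$ and
$\mathcal D=\sum_i\mathcal D_i=\frac12\|p^\theta-H\|_1$. By construction
$g_i-\hat r_i=g_i\mathcal D_i/p_i^\theta$. Since $\sum_ig_i=0$, the number
$\bar r=\sum_i\hat r_i$ satisfies $|\bar r|\le\eta\mathcal D$, and
\[
\sum_i(p_i^{\theta+\tau}-H_i-\hat r_i)_+
=\sum_i\mathcal D_i\Big(1+\frac{g_i}{p_i^\theta}\Big)=\mathcal D-\bar r .
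\]
Replacing $\hat r$ by $r=\hat r-\bar rH$ increases the left-hand side by at most
$\max(\bar r,0)$. So after the step the new value of $\mathcal D$ is at most
\[
(1+\eta)\mathcal D+C\lambda^2\eta^2te .
\]
The factor $1+\eta$ is exactly the growth factor of $t$. Hence $\mathcal D/t$, which starts at
$0$, increases by at most $C\lambda^2\eta^2e$ in each step. Adding up the errors in $A$ as well,
we find that throughout the phase
\begin{equation}\label{eq:track}
\mathcal D\le C\lambda^3\eta\,te=Cc_2\,te,\qquad|\alpha-A(\psi)-(1-\theta)s_0|\le Cc_2e .
\end{equation}
The phase ends with $2/5<\theta\le1/2$. By Lemma~\ref{le:restore} and \eqref{eq:param}, the next
value of $e$ is at most $(3/5+Cc_2)e\le3e/4$.

\smallskip\noindent\textbf{Step 3. The induction hypotheses.}
By \eqref{eq:track}, a phase and the following restoration increase $|A(\psi)-\alpha|$ by at
most $Cc_2e$. The values of $e$ decrease geometrically, so $|A(\psi)-\alpha|\le D+c_J/2+Cc_2$ at
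all times. Hence $\psi$ stays centered.

In case (b), suppose that a phase starts with $p_i\le2\Lambda h^2$ for all $i$, as the first one
does. The excess $(H_i-p_i^\theta)_+$ is unchanged when $H_i$ and $p_i^\theta$ are replaced by
$H_i+\hat r_i$ and $p_i^{\theta+\tau}$. Moreover $|\bar r|\le Cc_2\tau$ by \eqref{eq:track}. So
by \eqref{eq:pointwise} the excess grows in one step by at most
\[
(Cc_2\tau+C\lambda^2\eta^2)H_i+N\vs^4 .
\]
As long as $H_i\le3\Lambda h^2$, these increments add up over the phase to at most
$Cc_2h^2\le\Lambda h^2/10$. Since $p_i^\theta\le(2-\theta)\Lambda h^2$, we get
$H_i\le2.1\Lambda h^2$ during the phase and $H_i\le1.7\Lambda h^2$ at its end. By
\eqref{eq:param}, the next phase again starts with $p_i\le2\Lambda h^2$.

\smallskip\noindent\textbf{Step 4. Initialization and count.}
There are $O(\log(1/\eps))$ phases, each with $O(\lambda^4)$ steps. In case (a) we start from
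$\psi=(\alpha,+\infty,\dots,+\infty)$.

In case (b) we first consider the probability density $\rho_0$ on $X$ proportional to
$e^{-K\beta}$. By \eqref{Dom} it satisfies \eqref{LC} for a large constant $K$. We apply case
(a) to $\rho_0$ and $\nu$ with accuracy $h^2/2$, which takes $O(\log^5(1/h))$ steps. Since
$\rho\le C\rho_0$, the output satisfies $H_i(\psi)\le Ch^2$ for the density $\rho$. Its prices
differ by at most $D$, so $|A(\psi)-\alpha|\le D+h^2/2$. After enlarging $\Lambda$ and $N_0$,
this is an input of the required kind.
\end{proof}

\begin{remark}[Inexact linear algebra]\label{re:inexact}
The output of \textsc{Newton} may be perturbed by $\vs^5$ in the norm $\|\cdot\|_\infty$. By
\eqref{eq:lip} this changes $H$ and $A$ by at most $\vs^4$, which is covered by the error allowed
for switching off.
\end{remark}

\section{Application to the Near Field Reflector problems}\label{sec:optics}
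The screen $\Y$ lies in the plane $\R^2\times\{0\}$, and we consider two kinds of sources. For a
\emph{parallel source}, as in \cite{AG,GMT}, $X$ is a closed disc centered at the origin and the
ray $x$ goes vertically upward through $(x,0)$. For a \emph{point source}, as in \cite{KO,KW},
the rays leave a point $O\in\R^3$ with $O_3\ne0$. Their directions fill a spherical cap, which
we identify with a centered disc $X$ by stereographic projection, and we assume that none of
these rays meets $\Y$. In both cases we look for a mirror that sends the amount of light $\nu_i$
to $y_i$.

\subsection{Generating function and curvature.}
Let $\pi(P)$ be the optical path from the source to $P\in\R^3$, so that $\pi(P)=P_3$ or
$\pi(P)=|P-O|$. For $r>\pi(y)$, the surface $\{\pi(P)+|P-y|=r\}$ is a paraboloid or an ellipsoid
that reflects every ray to $y$. The line or half-line of the ray $x$ meets it at one point
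$P(x,y,r)$, and we put $R(x,y,r)=\pi(P(x,y,r))$. Then $\partial_rR>0$. Let $o=-1$ for a point
source with $O_3>0$, let $o=1$ otherwise, and define
\begin{equation}\label{eq:optics}
G(x,y,v)=o\,R(x,y,-o\,v).
\end{equation}
The mirror associated with $\psi$ is the outer envelope (if $o=1$) or the inner envelope (if
$o=-1$) of the $N$ quadrics. It sends the rays of $\Lag_i(\psi)$ to $y_i$, so the reflector
problem is \eqref{GJE}. For the parallel source $R=r/2-|x-y|^2/(2r)$, which is the generating
function of \cite{GMT} with parameter $1/r$.

We prescribe the mean optical path $r_0$ from source to screen, that is $\alpha=-o\,r_0$. We ask
only that the quadrics stay above the screen:
\begin{equation}\label{Above}\tag{Above}
r>\pi(y)\ \text{ and }\ P_3(x,y,r)>0\qquad\text{for }x\in X,\ y\in\Y,\ |r-r_0|\le2\diam\Y .
\end{equation}
For the parallel source this means $r_0>\max_{X\times\Y}|x-y|+2\diam\Y$. No small-angle or
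far-field approximation is involved. That the curvature condition for a point source depends on
the position of the screen was found by Karakhanyan and Wang \cite{KW}. We check the form that
we need.

\begin{proposition}\label{pr:optics}
Under \eqref{Above}, the function \eqref{eq:optics} satisfies the conditions of
Definition~\ref{def:G}.
\end{proposition}

\begin{proof}
The hypotheses persist on a slightly larger closed disc $\overline\Omega$ and a slightly larger
interval of values of $r$, which defines $J$. Let $P=P(x,y,r)$ and $s=|P-y'|-|P-y|$. The quadric
with focus $y'$ through $P$ has parameter $r+s$, and $r+s>\pi(y')$. This holds because $P_3>0$
for the parallel source, and because $P\notin[O,y']$ for the point source. Hence $F=v-os$ and
$D\le\diam\Y$, which gives the range condition. If the two quadrics are tangent at $P$, they
reflect the ray in the same direction. The reflected ray meets the plane of the screen only once,
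so $y'=y$. This is \eqref{Twist}.

Write $P=y+t\omega$ with $t>0$ and $|\omega|=1$, so that $\omega_3>0$. The chart is
$q=\nabla_{y'}F|_{y'=y}=o\,(\omega_1,\omega_2)$. It is a diffeomorphism, because the quadric is a
radial graph about its focus. The polar equation of the quadric is
\[
\frac1t=\frac{1+\omega_3}r\qquad\text{or}\qquad
\frac1t=\frac{2\,(r+\sca{\omega}{y-O})}{r^2-|y-O|^2}.
\]
In both cases $1/t$ is affine in $\omega$, and the coefficient of $\omega_3=\sqrt{1-|q|^2}$ has
the sign of $o$. So $o/t$ is a uniformly concave function of $q$. Let $d=|y'-y|$. Squaring
$|P-y'|=t+s$ gives
\[
s+\sca{\omega}{y'-y}=\frac{d^2-s^2}{2t},
\]
where $\sca{\omega}{y'-y}$ is linear in $q$. Differentiating twice in a direction $\xi$ with
$\sca{\nabla_qs}{\xi}=0$, we get
\[
\Big(1+\frac st\Big)\D_q^2s(\xi,\xi)=\frac{d^2-s^2}2\;\D^2_q\Big(\frac1t\Big)(\xi,\xi).
\]
Here $1+s/t=|P-y'|/t$ is positive and bounded. Moreover $|s|\le(1-c)d$, because $P_3\ge c$.
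Since $f=v-os$, this proves \eqref{A3}.

Finally, $|x|^2$ is a quotient of two affine functions of $\omega$. For the parallel source,
$|x|^2=|y|^2+t\,(2\sca y\omega+r(1-\omega_3))$. For the point source, let $\mathbf e$ be the axis
of the cap. Then $|x|^2=(1-k)/(1+k)$, where
\[
k=\frac{\sca{P-O}{\mathbf e}}{|P-O|}
=\frac{\sca{y-O}{\mathbf e}/t+\sca{\omega}{\mathbf e}}{r/t-1}.
\]
So centered discs in $\overline\Omega$ correspond to spherical caps in the open upper
hemisphere, and hence to filled ellipses in the chart. The function $\phi=|Q_{y,v}^{-1}|^2$ has
these ellipses as sublevel sets, and its only critical point is a non-degenerate minimum. Thus
$\D^2\phi(\xi,\xi)>0$ for every $\xi\ne0$ orthogonal to $\nabla\phi$. By compactness, $e^{K\phi}$
has a positive definite Hessian in every chart when $K$ is large. Condition \eqref{Dom} holds
with $\beta(x)=e^{K|x|^2}$ minus a constant.
\end{proof}

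\begin{remark}[Gaussian beams]
For the parallel source, $x=y+rq/(1+\sqrt{1-|q|^2})$. As $r\to\infty$, the Hessian of $|x|^2$ in
the chart is $\frac{r^2}2\mathrm{Id}+O(1)$, while that of the logarithm of the Jacobian stays
bounded. A Gaussian beam therefore satisfies \eqref{LC} once $r_0$ is large. Case (b) of
Theorem~\ref{th:main} needs nothing beyond \eqref{Above}.
\end{remark}

\subsection{Computation of the Laguerre diagram.}
We count operations on real numbers. As usual for curved diagrams, an algebraic problem of
bounded size and degree has unit cost. We also charge unit cost for the contribution of one arc
of the diagram to the integrals $H_i$, $\ell_{ij}$ and $L_{ij}$. For a parallel source with
polynomial density, these contributions are elementary functions.

The interfaces are arcs of circles or lines, as observed in \cite{GMT} for the parallel source.
For the point source this holds because $1/R$ is affine in the direction of the ray. A general
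diagram of this kind can have quadratic size, but the curvature condition prevents this.

\begin{proposition}\label{pr:diagram}
If the prices of $n$ active sites lie in $J$, their diagram has $O(n)$ arcs and can be computed
in expected time $O(n\log^2n)$. If $\psi$ is centered, all the values \eqref{eq:transform},
together with maximizers, can be computed in expected time $O(N\log^2N)$.
\end{proposition}

\begin{proof}
The cells of positive area are convex in their charts. They are therefore topological discs,
and they tile the disc $X$. Euler's formula bounds the number of arcs by $O(n)$, and the same
holds for every subset of the sites. The randomized algorithm of Boissonnat and Dobrindt
\cite{BD} builds the upper envelope of algebraic surface patches of bounded degree. It inserts
the $n$-th patch in expected time $O(\log n\sum_{k\le n}\tau(k)/k^2)$, where $\tau(k)$ bounds the
expected size of the envelope of $k$ patches. Here $\tau(k)=O(k)$, which gives the first claim.

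For the second claim we use a hierarchy in the manner of Dobkin and Kirkpatrick \cite{DK}. Let
$S_0$ be the set of active sites. Obtain $S_{k+1}$ from $S_k$ by deleting a fixed fraction of the
sites, chosen pairwise non-adjacent and with $O(1)$ arcs each in the diagram of $S_k$. The bound
on the number of arcs allows a greedy choice. One site of lowest price is never deleted, and we
stop when $O(1)$ sites are left. We compute the $O(\log N)$ diagrams, each with a point location
structure of logarithmic query time \cite{EGS}.

Fix a site $y_j$, and let $Z_k(x)=\min_{i\in S_k}F(x,y_i,y_j,\psi_i)$ and $v_k=\max_XZ_k$. Then
$Z_k\le Z_{k+1}$, and $\bar\psi_j\le v_k\le\min_i\psi_i+D$, so $v_k\in J$. Suppose that we know
a maximizer $x^*$ of $Z_{k+1}$. Locate it in a cell $\mathcal C$ of the diagram of $S_k$. If the
site of $\mathcal C$ belongs to $S_{k+1}$, then $Z_k(x^*)=Z_{k+1}(x^*)$ and $x^*$ maximizes
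$Z_k$.

Otherwise we claim that $Z_k$ attains its maximum on $\mathcal C$. The set $\{Z_{k+1}\ge v_k\}$
is the cell that $y_j$ would have, at the price $v_k$, against the sites of $S_{k+1}$. So it is
connected. It contains $x^*$ and every maximizer of $Z_k$. If some maximizer lies outside
$\mathcal C$, this set meets the boundary of $\mathcal C$ relative to $X$. That boundary consists
of arcs shared with sites of $S_{k+1}$, on which $Z_k=Z_{k+1}$, and the claim follows. Since
$\mathcal C$ has $O(1)$ arcs, maximizing over it takes constant time. Going down the hierarchy
thus costs $O(\log^2N)$ for each $j$.
\end{proof}

The second claim also applies after the switching off in \textsc{Restore}, which moves $A(\psi)$
by less than $c_J$ and so leaves every $v_k$ in $J$.

\subsection{Implementation in nearly linear time.}
The matrix $-L$ is the Laplacian of a directed graph. We use the following result of Cohen et
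al.\ \cite{Co}. A column diagonally dominant system with $m$ non-zero entries can be solved to
relative accuracy $\epsilon$, with high probability, in time $m\log^{O(1)}(m\kappa/\epsilon)$,
where $\kappa$ bounds the norms of the matrix and of its inverse.

\begin{theorem}\label{th:optics}
Consider the near-field reflector problem with a parallel or point source, and assume
\eqref{Above}. In either case of Theorem~\ref{th:main}, a randomized algorithm computes a mirror
with $\|H(\psi)-\nu\|_1\le\eps$, and with mean optical path within $\eps$ of $r_0$, in expected
time
\[
N\log^{O(1)}\big(1/(h\eps)\big).
\]
In particular, for every positive $\mathcal C^2$ source density and every target with
$\nu_i\le\Lambda h^2$ and $N\ge N_0$, the expected time is $N\log^{O(1)}(N/\eps)$.
\end{theorem}

\begin{proof}
By Proposition~\ref{pr:optics} and Theorem~\ref{th:main} there are $O(\lambda^5)$ steps. By
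Proposition~\ref{pr:diagram}, each restoration and each evaluation of $H$, $L$ and $m$ takes
expected time $O(N\log^2N)$. It remains to solve \eqref{eq:systems}.

Delete from $-L$ the row and the column of one active site $k$. The resulting matrix is column
diagonally dominant and has $O(N)$ non-zero entries, of size at most $C/h$. To bound its inverse,
extend a right-hand side to a vector $r$ of sum zero, and solve $L\delta=r$ with
$\sca H\delta=0$. The solution that vanishes at $k$ is $\delta-(\delta_k/w_k)w$. Since
$H_i\ge\vs^4$ on active sites, Proposition~\ref{pr:inverse} bounds its entries by
$C\lambda\vs^{-2}\|r\|_1$.

Three solves with this matrix give $w$, $\delta$ and $\zeta$, and the normalizations are well
conditioned because $c\le w_i\le C$. A relative accuracy $\vs^{C}$ is therefore enough for
Remark~\ref{re:inexact}. By \cite{Co}, each solve takes time $N\lambda^{O(1)}$. Its residual can
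be checked in linear time, and the solve is repeated if it has failed.
\end{proof}

\end{document}
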